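\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb,bm}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dh}{\widehat{\mathcal{D}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\hloss}{\mathrm{hloss}}
\spnewtheorem{hypothesis}{Hypothesis}{\bfseries}{\itshape}

\begin{document}
\title{Optimality of the generalised log-determinant regularizer for every drift model and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimality of the generalised log-determinant regularizer}
\institute{}
\maketitle

\begin{abstract}
In online semi-definite programming (OSDP), the generalised log-determinant regularizer takes side information in the form of one positive definite matrix $\bm\Gamma$. We ask whether an efficient learner can gain from side information of another form. We consider $m$ users and $n$ items, where the factor of each user moves along a trajectory from an arbitrary family, called a drift model. Let $\D$ be the smallest quasi-dimension per user that a single matrix certifies for the whole family. We show that follow-the-regularized-leader with the generalised log-determinant regularizer has regret at most $(1+o(1))\sqrt{\D mT}$ as $m/n\to\infty$. Under the random CSP hypothesis of Barak, Kindler and Steurer, no polynomial-time algorithm improves even the leading constant, for any drift model. Without a time limit, $\D$ can sometimes be replaced by $O(\ln\D)$. We apply the results to periodic preferences and to online matrix completion, where we also obtain an optimal mistake bound for switching factors.
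\end{abstract}

\section{Introduction}
Many online matrix prediction problems are solved through online semi-definite programming (OSDP) \cite{hks}. In each round $t\in[T]$ the algorithm chooses a positive semi-definite matrix $\bm W_t$, receives a loss matrix $\bm L_t$ and pays $\bm W_t\bullet\bm L_t$. Its regret against a class $\mathcal C$ of competitors is
\begin{equation}\label{eq:regret}
\mathrm{Regret}_T=\sum_{t=1}^T\bm W_t\bullet\bm L_t-\min_{\bm W\in\mathcal C}\sum_{t=1}^T\bm W\bullet\bm L_t .
\end{equation}
Liu, Moridomi, Hatano and Takimoto \cite{liu} express prior knowledge about the competitor as a bound on $\Tr(\bm{\Gamma W\Gamma})$ for a positive definite $\bm\Gamma$. They exploit it by follow-the-regularized-leader (FTRL) with the generalised log-determinant regularizer $-\ln\det(\bm{\Gamma W\Gamma}+\epsilon\bm E)$, where $\bm E$ is the identity matrix.

In this paper we ask what is lost when prior knowledge is compressed into one matrix $\bm\Gamma$. The loss can look severe. Suppose that time is divided into $k$ periods, and that the factor of each user rotates with one of $k$ frequencies, which depends on the user and is unknown. A frequency takes only $\log_2k$ bits to describe. Yet no choice of $\bm\Gamma$ gives a better bound for these users than for users who choose an unrelated factor in every period. One would expect some other regularizer to do much better.

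We show that, under a standard average-case hypothesis, no efficient algorithm does better, in this example or in any other. The best choice of $\bm\Gamma$ already gives the optimal polynomial-time regret, including its leading constant. Our contributions are the following.
\begin{itemize}
\item 1. For an arbitrary family $\G$ of trajectories, we consider the best quasi-dimension $\D(\G)$ given by a single side information matrix. With $m$ users and $n$ items, the algorithm of \cite{liu} with a suitable $\bm\Gamma$ has regret at most $(1+o(1))\sqrt{\D(\G)mT}$ as $m/n\to\infty$ (Theorem~\ref{th:upper}).
\item 2. Our main result is the converse. Under the random CSP hypothesis \cite{bks}, for every $\G$ and every $\varepsilon>0$, no polynomial-time algorithm guarantees regret $(1-\varepsilon)\sqrt{\D(\G)mT}$ (Theorem~\ref{th:lower}). This covers randomized and improper algorithms. The obstacle is computational: for rotating users $\D(\G)=k$, while an exponential-time algorithm replaces $k$ by $O(\ln k)$.
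\item 3. For online matrix completion (OMC) with margin $\gamma$, we prove a gap of the same kind for mistake bounds (Theorem~\ref{th:omc}). We also show that $\D(\G)$ does not determine mistake bounds in general. If the factors of users and items switch $s$ times in total, a polynomial-time algorithm achieves the optimal bound $O((m+n+s)/\gamma^2)$ (Theorem~\ref{th:switch}).
\end{itemize}

Section~3 defines the problem and states the hypothesis. Section~4 gives the algorithm and its regret bound, and Section~5 gives the lower bound. Sections~6 and~7 contain the applications. Two standard lemmata are in the Appendix.

\section{Related work}
\textbf{OSDP} was developed for matrix prediction by Hazan, Kale and Shalev-Shwartz \cite{hks}. The log-determinant regularizer was analysed in \cite{christiano,moridomi} and generalised in \cite{liu}. Theorem~\ref{th:upper} follows from \cite{liu} up to a constant factor, so its new content is the leading constant. The optimality statements in \cite{hks,moridomi,liu} are information-theoretic and concern particular classes. If running time is ignored, some regularizer is nearly optimal for very general online problems \cite{sst}. Our result concerns one explicit family of regularizers and all efficient algorithms.

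\textbf{Side information and drift.} Margin bounds for OMC are due to Herbster, Pasteris and Pontil \cite{hpp16}, and the quasi-dimension to Herbster, Pasteris and Tse \cite{hpt}. The idea of treating time as side information comes from \cite{hpp15,memory}, where switching problems are reduced to matrix problems at the cost of logarithmic factors. Switches of the entire matrix are studied in \cite{luzhang}. We know of no earlier result that identifies the best polynomial-time regret for arbitrary families of trajectories.

\textbf{Hardness of learning.} Daniely, Linial and Shalev-Shwartz \cite{dls} derived lower bounds for improper learning from the hardness of refuting random constraint satisfaction problems (CSPs). Lemma~\ref{lem:test} is an online form of their argument. A similar test is used with planted cliques in \cite{assos}. Narayanan \cite{narayanan} constructed pairwise independent random walks with unusually large maxima, cancelling correlations by mixing in extreme sign patterns. Lemma~\ref{lem:boolean} uses this device, but applies to any family of linear functionals and loses only a factor $1-\varepsilon$.

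\section{Preliminaries}
We write $\mathbb S^{N\times N}_+$ and $\mathbb S^{N\times N}_{++}$ for the symmetric positive semi-definite and positive definite matrices. The Frobenius inner product is $\bm A\bullet\bm B$, and $\|\cdot\|_F$ and $\|\cdot\|_{\mathrm{tr}}$ are the Frobenius and trace norms. The basis vectors are $\bm e_a$, and $\bm Z\langle a,b\rangle=\frac12(\bm e_a\bm e_b^\top+\bm e_b\bm e_a^\top)$.

\subsection{OSDP with a drift model}
There are $m$ users, $n$ items and $k$ periods. A competitor assigns a vector $\bm u_i(x)$ to user $i$ in period $x$ and a vector $\bm q_j$ to item $j$. These vectors lie in the Euclidean unit ball of an arbitrary dimension. The shape of the trajectory of user $i$ is its Gram matrix $\bm G_i=(\langle\bm u_i(x),\bm u_i(x')\rangle)_{x,x'\in[k]}$.

\begin{definition}
A \emph{drift model} is a non-empty compact set $\G\subseteq\mathbb S_+^{k\times k}$ of matrices whose diagonal entries are at most $1$. A competitor \emph{follows} $\G$ if $\bm G_i\in\G$ for all $i\in[m]$.
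\end{definition}

The set $\G$ need not be convex. We index matrices by $([m]\times[k])\sqcup[n]$, and let $\mathcal C$ consist of the Gram matrices of all vectors of a competitor that follows $\G$. In round $t$:
\begin{enumerate}
\item the algorithm chooses a positive semi-definite $\bm W_t$ with diagonal entries at most $1$;
\item the adversary gives a query $(i_t,x_t,j_t)\in[m]\times[k]\times[n]$ and a label $y_t\in[-1,1]$;
\item the algorithm pays $\bm W_t\bullet\bm L_t$, where $\bm L_t=-y_t\bm Z_t$ and $\bm Z_t=\bm Z\langle(i_t,x_t),j_t\rangle$.
\end{enumerate}
Put $\hat y_t=\bm W_t\bullet\bm Z_t\in[-1,1]$. The \emph{gain} of the algorithm is $\sum_ty_t\hat y_t$, and that of a competitor is $\sum_ty_t\langle\bm u_{i_t}(x_t),\bm q_{j_t}\rangle$. The regret (\ref{eq:regret}) is the best gain of a competitor minus the gain of the algorithm.

We treat two protocols together, through the set $\mathcal P$ of possible frequencies of the periods.
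\begin{itemize}
\item In the \emph{scheduled} protocol, $k$ divides $T$ and $x_t=\lceil kt/T\rceil$. Here $\mathcal P$ contains only the uniform distribution on $[k]$.
\item In the \emph{free} protocol the adversary chooses $x_t$, which may thus stand for any kind of context. Here $\mathcal P$ contains all distributions on $[k]$.
\end{itemize}

\subsection{The quasi-dimension of a drift model}
For $\bm M\in\mathbb S^{k\times k}_{++}$ let $\mathcal R_{\bm M}=\max_{p\in\mathcal P}\sum_xp_x(\bm M^{-1})_{x,x}$. In the free protocol this is the squared radius of \cite{hpt,liu}, and $\mathcal R_{\bm M}\Tr(\bm{MG}_i)$ is the contribution of user $i$ to the quasi-dimension. We define
\[
\D(\G)=\inf_{\bm M\in\mathbb S^{k\times k}_{++}}\ \mathcal R_{\bm M}\max_{\bm G\in\G}\Tr(\bm{MG}).
\]
Taking $\bm M=\bm E$ shows $\D(\G)\le k$. We assume $\D(\G)>0$, and we write $\D$ when $\G$ is clear. For $\bm P=\mathrm{diag}(p)$ put $\varphi(\bm G,p)=\Tr\sqrt{\bm P^{1/2}\bm G\bm P^{1/2}}$. By duality (Lemma~\ref{lem:dual} in the Appendix),
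\begin{equation}\label{eq:dual}
\sqrt{\D(\G)}=\max_{\bm G\in\conv\G,\ p\in\mathcal P}\varphi(\bm G,p).
\end{equation}

\subsection{Random constraint satisfaction}
A distribution on $\{\pm1\}^w$ is \emph{pairwise uniform} if $\Ex z_a=0$ and $\Ex z_az_b=0$ for all $a\ne b$. A predicate $\Lambda:\{\pm1\}^w\to\{0,1\}$ \emph{supports} it if $\Lambda(\bm z)=1$ almost surely.

An instance of $\mathrm{CSP}(\Lambda)$ has $V$ variables and $\Delta V$ constraints. Each constraint consists of distinct variables $v_1,\dots,v_w$ and signs $y_1,\dots,y_w$. An assignment $\sigma\in\{\pm1\}^V$ satisfies it if $\Lambda(y_1\sigma_{v_1},\dots,y_w\sigma_{v_w})=1$. The \emph{value} of the instance is the largest fraction of constraints satisfied by one assignment. In a \emph{random} instance, all tuples and signs are uniform and independent.

\begin{hypothesis}\label{hyp}
Let $\Lambda$ support a pairwise uniform distribution and let $\delta>0$. Then there is an integer $\Delta\ge1$ for which no randomized polynomial-time algorithm does both of the following for large $V$: it accepts each instance of value at least $1-\delta$ with probability at least $2/3$, and it rejects a random instance with probability $1-o(1)$.
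\end{hypothesis}

This is the pairwise uniform case of the random CSP hypothesis of Barak, Kindler and Steurer \cite{bks}, which extends that of Feige \cite{feige}. We state it for randomized algorithms in order to cover randomized learners. Only constant arity and linearly many constraints are involved. In this regime, sum-of-squares refutations are known to need degree $\Omega(V)$ \cite{kmow}.

\section{Algorithm for OSDP with a drift model and regret bound}
Fix $\Dh>\D(\G)$. After rescaling, there is an $\bm M$ with $\mathcal R_{\bm M}=1$ and $\Tr(\bm{MG})\le\Dh$ for all $\bm G\in\G$. It does not depend on $m$, $n$ or $T$. For a parameter $\theta>0$, set
\[
\bm\Gamma=\mathrm{diag}\bigl(\sqrt{\theta\bm M},\dots,\sqrt{\theta\bm M},\ \theta^{-1/2}\bm E\bigr),\qquad \tau=\theta m\Dh+n/\theta,
\]
with one block for each user and a last block for the items. The decision set is
\[
\mathcal K=\{\bm W\succeq0:\ \bm W_{a,a}\le1\text{ for all }a,\ \Tr(\bm{\Gamma W\Gamma})\le\tau\}.
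\]
We run the algorithm of \cite{liu}:
\begin{equation}\label{eq:ftrl}
\bm W_t=\argmin_{\bm W\in\mathcal K}\Bigl(R(\bm W)+\eta\sum_{t'<t}\bm L_{t'}\bullet\bm W\Bigr),\qquad R(\bm W)=-\ln\det(\bm{\Gamma W\Gamma}+\bm E).
\end{equation}
This convex program can be solved to any inverse polynomial accuracy in polynomial time, and we ignore the numerical error.

\begin{theorem}\label{th:upper}
In either protocol, the algorithm (\ref{eq:ftrl}) with a suitable $\eta$ achieves
\[
\mathrm{Regret}_T\le\sqrt{(1+3\theta+\theta^2)\,(m\Dh+n/\theta^2)\,T}.
\]
For $\theta=1$ the bound is $\sqrt{5(m\Dh+n)T}$. If $n\le m\Dh$ and $\theta=(n/(m\Dh))^{1/3}$, then
\[
\mathrm{Regret}_T\le(1+3\theta)\sqrt{\Dh mT}.
\]
\end{theorem}

The analysis in \cite{liu} passes through the total variation distance between Gaussians. To keep the constant, we use the Hessian directly.

\begin{lemma}\label{lem:ftrl}
Let $\mathcal K$ be a compact convex set of positive semi-definite matrices with diagonal entries at most $1$. Let $\bm\Gamma\succ0$ and $\bm S=\bm\Gamma^{-2}$, and let $R(\bm W)$ be $-\ln\det(\bm{\Gamma W\Gamma}+\bm E)$ plus a linear function. Suppose $\bm L_t=-y_t\bm Z\langle a_t,b_t\rangle$ with $|y_t|\le1$ and $\bm S_{a_t,b_t}=0$. Then for all $\bm W^*\in\mathcal K$, FTRL satisfies
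\[
\sum_t\bm L_t\bullet(\bm W_t-\bm W^*)\le\frac{R(\bm W^*)-\min_{\mathcal K}R}{\eta}+\frac\eta4\sum_t\kappa_t,
\]
where $\kappa_t=1+(1+\bm S_{a_t,a_t})(1+\bm S_{b_t,b_t})$.
\end{lemma}

\begin{proof}
Up to an affine function, $R(\bm W)=-\ln\det(\bm W+\bm S)$. Its second derivative in direction $\bm H$ is $\|\bm Y^{-1/2}\bm H\bm Y^{-1/2}\|_F^2$, where $\bm Y=\bm W+\bm S$.

Let $\Phi_t$ be the minimum of the objective in round $t$, and let $\bm H=\bm W_{t+1}-\bm W_t$. By Taylor's theorem and the optimality of $\bm W_t$, there is a $\bm Y\in\mathcal K+\bm S$ with
\[
\Phi_{t+1}\ge\Phi_t+\eta\bm L_t\bullet\bm W_t+\eta\bm L_t\bullet\bm H+\tfrac12\|\bm Y^{-1/2}\bm H\bm Y^{-1/2}\|_F^2 .
\]
By the Cauchy--Schwarz inequality, the sum of the last two terms is at least $-\frac{\eta^2}2\|\bm Y^{1/2}\bm L_t\bm Y^{1/2}\|_F^2$. Since $|\bm Y_{a_t,b_t}|\le1$,
\[
\|\bm Y^{1/2}\bm L_t\bm Y^{1/2}\|_F^2=\frac{y_t^2}2\bigl(\bm Y_{a_t,b_t}^2+\bm Y_{a_t,a_t}\bm Y_{b_t,b_t}\bigr)\le\frac{\kappa_t}2 .
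\]
Now sum over $t$, and use $\Phi_1=\min_{\mathcal K}R$ and $\Phi_{T+1}\le R(\bm W^*)+\eta\sum_t\bm L_t\bullet\bm W^*$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:upper}]
Every $\bm W^*\in\mathcal C$ lies in $\mathcal K$, because
\[
\Tr(\bm\Gamma\bm W^*\bm\Gamma)=\theta\sum_i\Tr(\bm{MG}_i)+\theta^{-1}\sum_j\|\bm q_j\|^2\le\tau .
\]
As $0\le\ln(1+\lambda)\le\lambda$ for $\lambda\ge0$, we have $-\tau\le R\le0$ on $\mathcal K$. Moreover $\kappa_t=1+(1+(\bm M^{-1})_{x_t,x_t}/\theta)(1+\theta)$. The empirical distribution of the $x_t$ belongs to $\mathcal P$, so $\sum_t\kappa_t\le AT$ with $A=3+\theta+1/\theta$.

Lemma~\ref{lem:ftrl} with $\eta=2\sqrt{\tau/(AT)}$ bounds the regret by $\sqrt{\tau AT}$, which is the first claim. For the last claim, $n/\theta^2=\theta m\Dh$, and $(1+\theta)(1+3\theta+\theta^2)\le(1+3\theta)^2$ for $\theta\le1$.
\qed
\end{proof}

\section{Lower bound for polynomial-time algorithms}
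In the lower bounds we give the algorithm more freedom. It may see all queries in advance and output any $\hat y_t\in[-1,1]$ before it sees $y_t$. It may be randomized and designed for the particular model $\G$. Its running time must be polynomial in $m$, $n$ and $T$, but may depend arbitrarily on $\G$.

\begin{theorem}\label{th:lower}
Assume Hypothesis~\ref{hyp}. Fix a drift model $\G$, either protocol, $\varepsilon>0$ and an integer $\mu\ge1$. There are arbitrarily large integers $L$ for which no polynomial-time algorithm guarantees
\[
\Ex\,\mathrm{Regret}_T\le(1-\varepsilon)\sqrt{\D(\G)\,mT}
\]
on all sequences with $m=\mu n$, $T=Lm$ and $n$ large.
\end{theorem}

Consider the infimum of all $c$ such that some polynomial-time algorithm has regret at most $c\sqrt{mT}$ whenever $m=\mu n$. For $\mu\D\ge1$, the two theorems place it between $\sqrt\D$ and $(1+3(\mu\D)^{-1/3})\sqrt\D$.

The proof uses labels that are pairwise uniform, and therefore look random, but are well aligned with some trajectory of the model. We need three lemmata. In the first two, $\bm F$ is a finitely supported random vector in $\mathbb R^K$ with $\bm\Sigma=\Ex\bm F\bm F^\top\ne0$, and
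\[
\psi(\bm s)=\max_{\bm f\in\mathrm{supp}\,\bm F}|\langle\bm f,\bm s\rangle|
\]
is the associated seminorm. For $\bm z\in\{\pm1\}^{K\times B}$, let $\bm s(\bm z)\in\mathbb Z^K$ be the vector of row sums.

\begin{lemma}\label{lem:boolean}
For every $\varepsilon\in(0,1)$ and all large even $B$, there is a pairwise uniform distribution on $\{\pm1\}^{K\times B}$, invariant under $\bm z\mapsto-\bm z$, such that
\[
\Ex\,\psi(\bm s(\bm z))\ge(1-\varepsilon)\sqrt B\,\Tr\sqrt{\bm\Sigma}.
\]
\end{lemma}

\begin{proof}
We first whiten $\bm F$. Let $\bm\Sigma^+$ be the pseudo-inverse of $\bm\Sigma$, and let $\bm\Pi$ be the projection onto $\ker\bm\Sigma$. With $\bm\zeta$ uniform on $\{\pm1\}^K$ and independent of $\bm F$, put $\bm\xi=(\bm\Sigma^+)^{1/2}\bm F+\bm{\Pi\zeta}$. Then $\bm\xi$ is bounded, $\Ex\bm{\xi\xi}^\top=\bm E$, and
\[
\Ex\,\psi(\bm\xi)\ge\Ex\langle\bm F,\bm\xi\rangle=\Tr\sqrt{\bm\Sigma}.
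\]

Next we round. Let $\lambda=1-\varepsilon/2$, and obtain $\bm s^0$ by rounding each coordinate of $\lambda\sqrt B\bm\xi$ to a nearest even integer. As $B\to\infty$,
\[
\Ex\,\bm s^0(\bm s^0)^\top=\lambda^2B\bm E+O(\sqrt B),\qquad \Ex\,\psi(\bm s^0)\ge\lambda\sqrt B\,\Tr\sqrt{\bm\Sigma}-O(1),
\]
and $\|\bm s^0\|_\infty\le B$ for large $B$.

Then we repair the second moments. Let $\alpha=K/B$ and
\[
\bm C=B\bm E-(1-\alpha)\,\Ex\,\bm s^0(\bm s^0)^\top=(1-\lambda^2)B\bm E+O(\sqrt B).
\]
For large $B$ this matrix is diagonally dominant. With $\bm v_{ab}=\bm e_a+\mathrm{sgn}(\bm C_{a,b})\bm e_b$,
\[
\bm C=\sum_{a<b}|\bm C_{a,b}|\,\bm v_{ab}\bm v_{ab}^\top+\sum_a\Bigl(\bm C_{a,a}-\sum_{b\ne a}|\bm C_{a,b}|\Bigr)\bm e_a\bm e_a^\top .
\]
Hence $\bm C=\sum_{\bm v}c_{\bm v}\bm{vv}^\top$ over non-zero $\bm v\in\{-1,0,1\}^K$, where $c_{\bm v}\ge0$ and $\sum_{\bm v}c_{\bm v}\le\Tr\bm C\le KB$.

Define a random vector $\bm s$ as follows. With probability $1-\alpha$ it is a sample of $\bm s^0$. For each $\bm v$, with probability $c_{\bm v}/B^2$ it is $B\bm v$; these probabilities sum to at most $\alpha$. With the remaining probability it is $0$. Finally, multiply it by an independent uniform sign. The coordinates of $\bm s$ are even integers in $[-B,B]$, and $\Ex\bm{ss}^\top=B\bm E$ holds exactly. For large $B$,
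\[
\Ex\,\psi(\bm s)\ge(1-\alpha)\,\Ex\,\psi(\bm s^0)\ge(1-\varepsilon)\sqrt B\,\Tr\sqrt{\bm\Sigma}.
\]

Given $\bm s$, draw the rows of $\bm z$ independently, row $a$ uniformly among the sign vectors with sum $s_a$. The distribution of $\bm z$ is symmetric, so all means vanish. Two entries in different rows $a,b$ have correlation $\Ex s_as_b/B^2=0$. Two distinct entries in row $a$ have correlation $(\Ex s_a^2-B)/(B(B-1))=0$.
\qed
\end{proof}

The next lemma turns this bound in expectation into one that always holds.

\begin{lemma}\label{lem:predicate}
Let $\varepsilon$ and $B$ be as in Lemma~\ref{lem:boolean}. Let $\Lambda$ be the predicate on tuples $(\bm z^1,\dots,\bm z^r)$ of $K\times B$ sign matrices which is true when
\[
\frac1r\sum_{b=1}^r\psi(\bm s(\bm z^b))\ge(1-2\varepsilon)\sqrt B\,\Tr\sqrt{\bm\Sigma}.
\]
For all large $r$, $\Lambda$ supports a pairwise uniform distribution.
\end{lemma}

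\begin{proof}
Write the distribution of Lemma~\ref{lem:boolean} as that of $\chi(\omega)$, where $\omega$ is uniform on $\mathbb R/\mathbb Z$ and $\chi$ is a step function. Put $\bm z^b=\zeta_b\,\chi(\omega+b/r)$ with independent uniform signs $\zeta_b$. Each $\bm z^b$ is pairwise uniform, and the signs make entries of different $\bm z^b$ uncorrelated. Since $\psi$ is even, the average in the statement is a Riemann sum of the step function $\psi(\bm s(\chi(\cdot)))$. As $r\to\infty$, it converges to $\Ex\,\psi(\bm s(\bm z))$ uniformly in $\omega$.
\qed
\end{proof}

An \emph{encoding} of $\mathrm{CSP}(\Lambda)$ is a polynomial-time map from instances to sequences, with one round for each position of each constraint. The label of a round is the sign at that position. The queries and their order must not depend on the signs.

\begin{lemma}\label{lem:test}
Assume Hypothesis~\ref{hyp}, and let $\Lambda,\delta,\Delta$ be as there. Fix an encoding and a constant $\beta>0$. No polynomial-time algorithm has expected gain at least $\beta T$ on all large instances of value at least $1-\delta$.
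\end{lemma}

\begin{proof}
Suppose there is one. Run it $V$ times on the encoded instance with independent coins, and accept if the average gain $\bar g$ is at least $\beta T/2$. Each gain lies in $[-T,T]$. By Hoeffding's inequality, an instance of value at least $1-\delta$ is rejected with probability at most $e^{-\beta^2V/8}$.

In a random instance, $y_t$ is a uniform sign independent of the queries, the coins and the earlier labels. So the terms $y_t\hat y_t$ of one run are martingale differences, and the gain has second moment at most $T$. By convexity $\Ex\bar g^2\le T$. We therefore accept with probability at most $4/(\beta^2T)=o(1)$, which contradicts the hypothesis.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:lower}]
We prove the claim with $5\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/5$.

\emph{The random trajectory.} By (\ref{eq:dual}) and continuity, there are $\bar{\bm G}\in\conv\G$ and a rational $p\in\mathcal P$ with $\varphi:=\varphi(\bar{\bm G},p)\ge(1-\varepsilon)\sqrt\D$. Choose a list of periods $\pi_1\le\dots\le\pi_\ell$ in which each $x$ occurs $\ell p_x$ times. Let $\bm J$ be the $\ell\times k$ matrix with rows $\bm e_{\pi_a}^\top$, so that $\bm J^\top\bm J=\ell\bm P$.

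Write $\bar{\bm G}=\Ex\bm G$ for a finitely supported random $\bm G\in\G$. Let $\bm O$ be an independent uniform signed permutation matrix of size $k$, and let $\bm U=\sqrt{\bm G}\,\bm O$. The rows of $\bm U$ form a trajectory with Gram matrix $\bm G$. Let $\bm F$ be the matrix $\bm{JU}$, read as a vector with $K=\ell k$ coordinates $(a,c)$. Its support is symmetric, and
\[
\bm\Sigma=\Ex\bm{FF}^\top=(\bm J\bar{\bm G}\bm J^\top)\otimes\frac1k\bm E .
\]
The matrix $\bm J\bar{\bm G}\bm J^\top$ has the same non-zero eigenvalues as $\ell\bm P^{1/2}\bar{\bm G}\bm P^{1/2}$. Therefore
\begin{equation}\label{eq:sigma}
\Tr\sqrt{\bm\Sigma}=\sqrt k\cdot\sqrt\ell\,\varphi=\sqrt K\,\varphi .
\end{equation}
Take $B$, $r$ and $\Lambda$ from Lemmata~\ref{lem:boolean} and~\ref{lem:predicate}, with $r$ a multiple of $\mu k$. Take $\Delta$ from Hypothesis~\ref{hyp} with $\delta=\varepsilon$. Put $L=KB$, which can be made arbitrarily large. All these numbers are independent of $V$.

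\emph{The encoding.} There is a user $(C,b)$ for each constraint $C$ and each $b\in[r]$, so $m=r\Delta V$. There is an item $(v,c)$ for each variable $v$ and each $c\in[k]$. We add unused items to reach $n=m/\mu\ge kV$.

A position in a constraint is given by a block $b\in[r]$, a row $(a,c)\in[\ell]\times[k]$ and a column in $[B]$. If such a position of $C$ holds the variable $v$ with sign $y$, we create a round with user $(C,b)$, period $\pi_a$, item $(v,c)$ and label $y$. We sort the rounds by $a$. Then $T=Lm$, and the sequence obeys the protocol.

\emph{The competitor.} Suppose that $\sigma$ satisfies at least a $1-\varepsilon$ fraction of the constraints. Give item $(v,c)$ the vector $\sigma_v\bm e_c\in\mathbb R^k$. For user $(C,b)$, let $\bm z^{C,b}$ be the $K\times B$ matrix of the products $y\sigma_v$ in block $b$ of $C$. If this user has trajectory $\bm U$, the gain in its rounds is
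\[
\sum_{a,c}\bm U_{\pi_a,c}\,\bm s(\bm z^{C,b})_{(a,c)} .
\]
The best $\bm U$ in the support makes this equal to $\psi(\bm s(\bm z^{C,b}))\ge0$. The resulting competitor follows $\G$. By the definition of $\Lambda$ and (\ref{eq:sigma}), its gain is at least
\[
(1-\varepsilon)(1-2\varepsilon)\,m\sqrt{KB}\,\varphi\ge(1-4\varepsilon)\sqrt{\D mT}.
\]
An algorithm with expected regret at most $(1-5\varepsilon)\sqrt{\D mT}$ would thus have expected gain at least $\varepsilon\sqrt{\D mT}=\varepsilon\sqrt{\D/L}\cdot T$. This contradicts Lemma~\ref{lem:test}.
\qed
\end{proof}

For convex models no hypothesis is needed.

\begin{proposition}\label{prop:convex}
Let $\G$ be convex and $\varepsilon>0$. There are arbitrarily large $L$ such that, for $n\ge L$ and $T=Lm$, every algorithm has expected regret at least $(1-\varepsilon)\sqrt{\D mT}$ on some sequence.
\end{proposition}

\begin{proof}
Take $\bar{\bm G},\varphi,\ell,\bm J$ as above, with $\varphi>(1-\varepsilon)\sqrt\D$. Now $\bar{\bm G}\in\G$. For an integer $d\ge k$, give $d$ items the vectors $\bm e_1,\dots,\bm e_d$. Query each user once for each $(a,c)\in[\ell]\times[d]$, with period $\pi_a$, item $c$ and a uniform random sign as label. Sort the rounds by $a$. Then $L=\ell d$, and every algorithm has expected gain $0$.

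Let $\bm Y$ be the $\ell\times d$ label matrix of one user, and let $\bm A=\bm J\bar{\bm G}^{1/2}$. Among the trajectories $\bar{\bm G}^{1/2}\bm O$ with $\bm O\in\mathbb R^{k\times d}$ and $\bm{OO}^\top=\bm E$, the best has gain $\|\bm A^\top\bm Y\|_{\mathrm{tr}}$. As $d\to\infty$, we have $\bm{YY}^\top/d\to\bm E$ almost surely, so
\[
\|\bm A^\top\bm Y\|_{\mathrm{tr}}/\sqrt d\to\|\bm A\|_{\mathrm{tr}}=\sqrt\ell\,\varphi .
\]
Apply Fatou's lemma, sum over the users, and note that $m\sqrt{\ell d}=\sqrt{mT}$.
\qed
\end{proof}

\begin{remark}
Since $\D(\G)=\D(\conv\G)$, the optimal polynomial-time constant for $\G$ equals the unrestricted optimal constant for $\conv\G$, as $m/n\to\infty$. An efficient learner thus pays for the convex hull of its model.
\end{remark}

\section{Application to periodic preferences}
We now compute $\D(\G)$ for two natural models. For comparison, we first bound the regret of an algorithm with unlimited running time.

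\begin{proposition}\label{prop:slow}
If $\G$ is finite and its members have rank at most $d$, then an exponential-time algorithm achieves
\[
\mathrm{Regret}_T\le\sqrt{5(2dm+n)T}+\sqrt{2mT\ln|\G|}.
\]
\end{proposition}

\begin{proof}
For each $(\bm G_1,\dots,\bm G_m)\in\G^m$, run (\ref{eq:ftrl}) with $\theta=1$ and $\Dh=2d$, using $\bm M_i=2(\bm G_i+\bm E)^{-1}$ in the block of user $i$. The diagonal of $\bm M_i^{-1}$ is at most $1$, and $\Tr(\bm M_i\bm G_i)\le2d$. So the proof of Theorem~\ref{th:upper} bounds the regret by the first term, against all competitors with these Gram matrices. Combine the $|\G|^m$ runs by Lemma~\ref{lem:experts}.
\qed
\end{proof}

\textbf{Unknown frequency.} Each user rotates in a plane of its own:
\[
\bm u_i(x)=\cos(2\pi\omega_ix/k)\,\bm a_i+\sin(2\pi\omega_ix/k)\,\bm b_i,
\]
where $\omega_i\in[k]$ and $\bm a_i,\bm b_i$ are orthonormal. The model $\G_{\mathrm{rot}}$ consists of the $k$ matrices $(\cos(2\pi\omega(x-x')/k))_{x,x'}$.

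\textbf{Unknown phase.} All users share a known seasonal profile $f:\mathbb Z_k\to[-1,1]$, but each has its own delay: $\bm u_i(x)=f(x-\delta_i)\bm a_i$ with $\|\bm a_i\|=1$. Call this model $\G_f$, and let $\hat f(\omega)=\frac1k\sum_xf(x)e^{-2\pi\mathrm i\omega x/k}$.

\begin{corollary}\label{cor:periodic}
In both protocols, $\D(\G_{\mathrm{rot}})=k$ and $\D(\G_f)=\bigl(\sum_\omega|\hat f(\omega)|\bigr)^2$. For $m\ge n$ and $k\ge2$, both models admit regret $O(\sqrt{mT\ln k})$ in exponential time.
\end{corollary}

\begin{proof}
The average over $\omega$ of the matrices of $\G_{\mathrm{rot}}$ is $\bm E$. So (\ref{eq:dual}) with uniform $p$ gives $\D\ge k$, and $\D\le k$ always holds.

The average over all delays of the matrices of $\G_f$ is circulant, with eigenvalues $k|\hat f(\omega)|^2$. So (\ref{eq:dual}) gives $\sqrt\D\ge\sum_\omega|\hat f(\omega)|$. Conversely, let $\bm M^{-1}$ be circulant with eigenvalues $k(|\hat f(\omega)|+\varepsilon)$. Then $\mathcal R_{\bm M}=\sum_\omega|\hat f(\omega)|+k\varepsilon$, and $\Tr(\bm{MG})\le\sum_\omega|\hat f(\omega)|$ for all $\bm G\in\G_f$. Let $\varepsilon\to0$.

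The last claim is Proposition~\ref{prop:slow} with $d\le2$.
\qed
\end{proof}

The value $\D=k$ is also that of the model with no restriction at all. Under Hypothesis~\ref{hyp}, the promise of uniform rotation therefore does not improve even the leading constant of an efficient learner. For an unknown phase, that constant is the Fourier $\ell_1$ norm of the profile. It is $1$ for a cosine, and $(k-1)/\sqrt k$ for the Legendre symbol modulo an odd prime $k$. The square wave with $k$ even has $|\hat f(\omega)|=2/(k\sin(\pi\omega/k))$ for odd $\omega\in[k]$ and $\hat f(\omega)=0$ otherwise, which gives $\frac2\pi\ln k+O(1)$.

\section{Application to OMC with drifting factors}
In OMC, labels and predictions are signs, and $M$ is the number of mistakes. Fix $\gamma\in(0,1]$ and let $h_\gamma(v)=\max\{0,1-v/\gamma\}$. The hinge loss of a competitor is $\hloss=\sum_th_\gamma(y_t\langle\bm u_{i_t}(x_t),\bm q_{j_t}\rangle)$.

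As in \cite{liu}, we predict $\mathrm{sgn}(\bm W_t\bullet\bm Z_t)$ and pass only the mistaken rounds to FTRL. In these rounds $\bm L_t\bullet\bm W_t\ge0$. If the diagonal of $\bm\Gamma^{-2}$ is at most $1$, Lemma~\ref{lem:ftrl} gives
\begin{equation}\label{eq:mistake}
\sum_{t\text{ mistaken}}y_t\,\bm Z_t\bullet\bm W^*\le\frac{R(\bm W^*)-\min_{\mathcal K}R}\eta+\frac54\eta M .
\end{equation}
Take $\Dh$ for the free protocol, $\theta=1$ and $\eta=2\gamma/5$. Since $v\ge\gamma(1-h_\gamma(v))$, we recover the bound of \cite{liu} in the form
\begin{equation}\label{eq:omc}
M\le5(m\Dh+n)/\gamma^2+2\,\hloss .
\end{equation}

\subsection{A computational gap for mistake bounds}
Let $\bm h_1,\dots,\bm h_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix, and let $\G_{\mathrm{Had}}=\{\bm h_a\bm h_a^\top:a\in[k]\}$. Thus each user reverses its preferences according to one of $k$ known schedules. Here $\D=k$, and the next theorem shows that (\ref{eq:omc}) has the optimal order among efficient algorithms.

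\begin{theorem}\label{th:omc}
For $\G_{\mathrm{Had}}$, an exponential-time algorithm achieves
\[
M=O\bigl((m+n)/\gamma^2+m\ln k+\hloss\bigr).
\]
Assume Hypothesis~\ref{hyp}, and fix $\varepsilon>0$, $C\ge1$ and an integer $\mu\ge1$. No polynomial-time algorithm guarantees, for $m=\mu n$ and all competitors that follow $\G_{\mathrm{Had}}$,
\[
\Ex M\le(\tfrac12-\varepsilon)\,mk\lfloor\gamma^{-2}\rfloor+C\cdot\hloss .
\]
\end{theorem}

\begin{proof}
If the schedule of each user is known, multiplying the labels by it gives a static problem. Then (\ref{eq:omc}) applies with one period. Combining the $k^m$ guesses by Lemma~\ref{lem:experts} proves the upper bound.

For the lower bound, let $d=\lfloor\gamma^{-2}\rfloor$ and $r=\mu d$. Let $\Lambda$ accept $r$ sign matrices of size $k\times d$ when each has the form $\bm h_a\bm w^\top$ with $a\in[k]$ and $\bm w\in\{\pm1\}^d$. Independent uniform choices of $(a,\bm w)$ give a pairwise uniform distribution, because $\frac1k\sum_a\bm h_a\bm h_a^\top=\bm E$. Take $\Delta$ from the hypothesis with $\delta=\varepsilon\gamma/(4C)$.

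Use one user for each block of each constraint, and items $(v,c)\in[V]\times[d]$, padded to $n=m/\mu$. Position $(x,c)$ of a block, holding variable $v$, becomes a round with period $x$ and item $(v,c)$. Sort the rounds by $x$. Then $T=mkd$.

Let $\sigma$ satisfy a $1-\delta$ fraction of the constraints, and give item $(v,c)$ the vector $\sigma_v\bm e_c$. In a satisfied constraint, give the user of a block $\bm h_a\bm w^\top$ the trajectory $\bm u(x)=\bm h_a(x)\bm w/\sqrt d$. All its rounds have margin $1/\sqrt d\ge\gamma$. Give the other users any trajectories of the model. Then $\hloss\le2\delta T/\gamma$, so the stated guarantee would give $\Ex M\le(1-\varepsilon)T/2$. The gain $T-2M$ would have expectation at least $\varepsilon T$, which contradicts Lemma~\ref{lem:test}.
\qed
\end{proof}

\subsection{Switching factors}
Unlike Theorem~\ref{th:upper}, the bound (\ref{eq:omc}) is not optimal for every model. Let every user and every item change its vector at arbitrary rounds, and let $s$ be the total number of changes. The hinge loss is computed with the current vectors.

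The algorithm keeps a pool of $m+n+2T$ indices, of which each user and each item holds one. It runs mistake-driven FTRL on the positive semi-definite matrices over the pool with diagonal entries at most $1$, using
\[
R(\bm W)=\Tr\bm W-\ln\det(\bm W+\bm E),\qquad\eta=\gamma/5 .
\]
The matrix $\bm Z_t$ is formed from the indices currently held by the queried user and item. Once an index has taken part in $Q=\lceil40/\gamma^2\rceil$ mistakes, its owner discards it and takes a fresh one.

\begin{theorem}\label{th:switch}
Without knowing $s$, this algorithm achieves
\[
M\le\frac{10(m+n)+82s}{\gamma^2}+2\,\hloss .
\]
If $m,n\ge\gamma^{-2}$, every algorithm makes $\Omega((m+n+s)/\gamma^2)$ mistakes in expectation on some sequence with $\hloss=0$.
\end{theorem}

\begin{proof}
At most $m+n+2M/Q$ indices are ever held. Call an index \emph{spoiled} if the vector of its owner changes while it is held. There are at most $s$ spoiled indices, and they take part in at most $sQ$ mistakes.

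Give each used, unspoiled index the vector of its owner, and give all other indices the vector $0$. Let $\bm W^*$ be the Gram matrix. Since $0\le R(\bm W)\le\Tr\bm W$, inequality (\ref{eq:mistake}) yields
\[
\gamma(M-sQ-\hloss)\le\frac5\gamma\Bigl(m+n+\frac{2M}Q\Bigr)+\frac{\gamma M}4\le\frac{5(m+n)}\gamma+\frac{\gamma M}2 .
\]
Rearranging and using $Q\le41/\gamma^2$ gives the upper bound.

For the lower bound, assume by symmetry that $m\ge n$. Give $d=\lfloor\gamma^{-2}\rfloor$ items orthonormal vectors. A user with vector $\bm w/\sqrt d$ realises any label pattern $\bm w\in\{\pm1\}^d$ on them with margin at least $\gamma$. Each user and each switch thus supplies $d$ rounds with arbitrary labels. Random labels force $(m+s)d/2$ mistakes in expectation.
\qed
\end{proof}

For the square wave in the scheduled protocol we have $s\le2m$. Theorem~\ref{th:switch} then gives $O((m+n)/\gamma^2)$ in the realizable case, whereas (\ref{eq:omc}) has order $(m\ln^2k+n)/\gamma^2$.

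\section{Conclusion}
We asked whether side information should be richer than a matrix $\bm\Gamma$. For the regret of polynomial-time algorithms under any drift model, the answer is no, assuming the random CSP hypothesis. The generalised log-determinant regularizer attains the optimal constant $\sqrt{\D(\G)}$ as $m/n\to\infty$. Only Theorem~\ref{th:lower} and the lower bound of Theorem~\ref{th:omc} use the hypothesis.

Two questions remain open. Our lower bound keeps $m/n$ and $T/m$ fixed while $n$ grows, so it does not say how much data lets an efficient learner overcome the convex hull. We also do not know which quantity determines polynomial-time mistake bounds for general drift models.

\section{Appendix}
The following lemma combines the minimax theorem with Alberti's formula for the fidelity \cite{alberti}. For rank-one models in the free protocol, it is the known dual form of the max norm \cite{lss}.

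\begin{lemma}\label{lem:dual}
Equation (\ref{eq:dual}) holds for every drift model and both protocols.
\end{lemma}

\begin{proof}
Put $\bm S=\bm M^{-1}$. Optimising over the scale of $\bm S$ gives
\[
2\sqrt{\D(\G)}=\inf_{\bm S\succ0}\ \max_{\bm G\in\conv\G,\ p\in\mathcal P}\bigl(\Tr(\bm{PS})+\Tr(\bm S^{-1}\bm G)\bigr).
\]
The objective is continuous, convex in $\bm S$ and affine in $(\bm G,p)$, and the maximum is over a compact convex set. By Sion's minimax theorem we may exchange the infimum and the maximum. It remains to show that the infimum for fixed $(\bm G,p)$ is $2\varphi(\bm G,p)$.

It is at least this value, because
\[
\varphi(\bm G,p)=\|\bm P^{1/2}\bm G^{1/2}\|_{\mathrm{tr}}\le\|\bm P^{1/2}\bm S^{1/2}\|_F\,\|\bm S^{-1/2}\bm G^{1/2}\|_F .
\]
If $\bm P,\bm G\succ0$, the value is attained at $\bm S=\bm P^{-1/2}(\bm P^{1/2}\bm G\bm P^{1/2})^{1/2}\bm P^{-1/2}$. Otherwise, adding $\varepsilon\bm E$ to $\bm P$ and $\bm G$ only increases the objective, and we let $\varepsilon\to0$.
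\qed
\end{proof}

\begin{lemma}[\cite{cbl}]\label{lem:experts}
Consider $N$ experts over $T$ rounds. For linear losses in $[-1,1]$, the exponentially weighted average has regret at most $\sqrt{2T\ln N}$. For binary prediction, the weighted majority algorithm makes $O(M^*+\ln N)$ mistakes, where $M^*$ is the number of mistakes of the best expert.
\end{lemma}

\end{document}
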